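# A Short Proof of a Corrected Error Bound for Faulty Line Current Estimation in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Dong, Sadabadi, Mattsson and Teixeira, which bounds the expected error of a regularized least-squares (LS) estimate of faulty line currents in DC microgrids. We work in their sampled model and, like them, hold the regressors and the prior load estimate fixed when taking expectations. The theorem cannot be proved as printed, because it is false: for every sufficiently large regularization weight, some admissible load or fault signal violates it. We prove a corrected bound of the same form, under the same hypotheses and for every weight. The proof tests the normal equations against one vector, applies the Cauchy–Schwarz inequality, and completes a square. The printed inequality follows when the weight is below an explicit threshold and the two regressors form an angle of at most $60^\circ$. We also find the best constants, which determine exactly when the printed inequality holds for all signals.

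## 1. Introduction

In a DC microgrid without line current sensors, a line fault and a change in power demand enter a distributed generation (DG) unit through the same channel. The fault adds a current $f$, and the load adds a current $P/V$. Since the controller keeps the voltage $V$ almost constant, a regression for the pair $(P,f)$ is nearly singular. Regularization makes it solvable but introduces a bias, and a protection scheme that acts on the estimate needs a valid bound on that bias.

### 1.1. Literature Review

Van der Ploeg et al. [2] used regression to separate an additive and a multiplicative fault sharing one channel. Their bounds [2, Proposition 3.3] rest on the smallest eigenvalue of a $2\times2$ Gram matrix and degenerate as the excitation vanishes. For microgrids, Dong et al. [1] added a penalty on changes in the load estimate and stated a bound on the expected error [1, Theorem 4.4]. Their argument combines the closed-form estimator, an eigenvalue lemma, a product of four matrix norms, an explicit inverse, and a determinant estimate. Two of its steps are invalid (Remark 4.2). We know of no other proof and no earlier correction.

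The tools used below come from statistics. Isolating one coefficient by first regressing its regressor on the others is due to Frisch and Waugh [3]. Armstrong, Kolesár and Kwon [4, Theorem 2.1 and Example 2.1] give a penalized version with its worst-case bias, and relate it to the work of Li [5] on ridge regression. Proposition 3.1 is an instance of that formula, and we prove it directly. The counterexample is an elementary form of Le Cam's two-point method; see, e.g., [6].

### 1.2. Main Contributions

We do not prove [1, Theorem 4.4] as printed. We disprove it and give a short proof of a replacement, in the setting of Assumption 2.1.

- **Corrected bound with a short proof.** Changing the two coefficients gives a bound that needs no additional hypothesis (Theorem 3.2). Its complete proof occupies Sections 3.1 and 3.2. It uses neither the inverse nor the eigenvalues of the normal matrix, and it relies on no cited result.
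- **Recovery of the printed bound wherever it is valid.** Two explicit conditions imply the printed inequality (Corollary 3.3). A necessary and sufficient condition is given in Proposition 4.3.
- **Failure for large weights.** Above an explicit value of the weight, no estimator using the same data satisfies the printed inequality for all signals (Proposition 4.1).

Section 2 recalls the model and the printed claim. Section 3 proves the corrected bound, and Section 4 shows that a correction is unavoidable. Section 5 gives two examples that can be checked by hand, and Section 6 concludes. Two supplementary proofs appear in the appendices.

**Notation.** The Euclidean norm is $\|\cdot\|$, the largest singular value of $G$ is $\bar\sigma(G)$, and $\mathbf 1$ is the all-ones vector. The noise covariance $\Sigma\succ0$ has extreme eigenvalues $\underline\lambda\le\bar\lambda$ and condition number $\kappa=\bar\lambda/\underline\lambda$. We write $\langle x,y\rangle=x^\top\Sigma^{-1}y$, so that
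$$\|x\|^2/\bar\lambda\le\langle x,x\rangle\le\|x\|^2/\underline\lambda .$$

## 2. Model Description and Problem Statement

We fix a DG unit $i$, a time $k$, and a window length $T$, and drop these indices. Let $N=T-1$.

### 2.1. Parity-Space Relation

Let $v,\boldsymbol f\in\mathbb R^N$ stack the reciprocal voltage $1/V>0$ and the aggregate faulty line current at times $k-N,\dots,k-1$. The fault is arbitrary. Its mean is $\bar f=\mathbf 1^\top\boldsymbol f/N$, and its deviation is $\Delta\boldsymbol f=\boldsymbol f-\bar f\mathbf 1$.

The load starts at $P$ and may step by $\Delta P$ at any position $j\in\{1,\dots,N\}$ of the window. The step contributes $\Delta\boldsymbol P=\Delta P\,v^{(j)}$, where $v^{(j)}$ is $v$ with its first $j-1$ entries set to zero.

The microgrid dynamics enter the theorem only through the projected residual [1, (25)–(26)]:
$$
\Upsilon=G(vP+\Delta\boldsymbol P+\boldsymbol f)+\Omega=\Psi P+Z\bar f+Gd+\Omega. \tag{1}
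$$
Here $\Omega$ is noise, and
$$\Psi=Gv,\qquad Z=G\mathbf 1,\qquad d=\Delta\boldsymbol f+\Delta\boldsymbol P .$$
In the notation of [1], $G=\mathcal O^\perp_{i,T}\mathcal Z_{i_1,T}$ and $Z=\bar{\mathcal Z}_{i,T}$. No structure of $G$ is used below.

### 2.2. Regularized Estimator

Given a weight $\eta\ge0$ and the previous load estimate $\hat P_-$, the estimator of [1] is
$$
(\hat P,\hat f)=\arg\min_{(p,\phi)}\ \langle \Upsilon-\Psi p-Z\phi,\ \Upsilon-\Psi p-Z\phi\rangle+\eta\,(p-\hat P_-)^2. \tag{2}
$$
Its normal matrix is $\mathcal K=[\Psi\ Z]^\top\Sigma^{-1}[\Psi\ Z]+\eta\,\mathrm{diag}(1,0)$.

**Assumption 2.1** (Setting of [1]). The noise $\Omega$ has mean zero and covariance $\Sigma\succ0$. The matrix $\mathcal K$ is invertible. Expectations are taken over $\Omega$, with $v$, $\hat P_-$, the load, and the fault held fixed.

Invertibility is needed to define the estimator, and for $\eta>0$ it just means $Z\neq0$. The convention on expectations is the one implicit in [1, Appendix B]. Remark 3.4 describes what holds without it.

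### 2.3. Problem Statement

We seek coefficients $c_1,c_2$ such that
$$
\big|\mathbf E[\hat f-\bar f]\big|\le c_1\big(\|\Delta\boldsymbol f\|+\|\Delta\boldsymbol P\|\big)+c_2\,|P-\hat P_-|. \tag{3}
$$
Define
$$
\bar\mu=\|\Psi\|^2+\|Z\|^2,\qquad \underline\mu=\frac{\|\Psi\|^2\|Z\|^2-(Z^\top\Psi)^2}{\bar\mu}.
$$
These are the quantities $\bar\lambda_{\mathcal M_{i,T}}$ and $\underline\lambda_{\mathcal M_{i,T}}$ of [1], and they satisfy $0\le\underline\mu\le\|Z\|^2\le\bar\mu$. Theorem 4.4 of [1] asserts (3) with the *printed coefficients*
$$
c_1^\circ=\frac{\kappa\sqrt{\bar\mu}\;\bar\sigma(G)}{\underline\mu+\eta\bar\lambda},\qquad c_2^\circ=\kappa\,\frac{Z^\top\Psi}{\|Z\|^2}. \tag{4}
$$

## 3. Estimation Error of the Aggregate Faulty Line Current

### 3.1. Elimination of the Load Estimate

The idea is to test the normal equations against a vector for which $\hat P$ cancels. Set
$$
t=\frac{\langle Z,\Psi\rangle}{\langle\Psi,\Psi\rangle+\eta},\qquad u=Z-t\Psi,\qquad s=\langle u,u\rangle+\eta t^2 .
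$$
The denominator of $t$ and the number $s$ are positive, being the values of the quadratic form of $\mathcal K\succ0$ at $(1,0)$ and $(-t,1)$. The choice of $t$ gives
$$
\langle u,\Psi\rangle=\eta t,\qquad \langle u,Z\rangle=\langle u,u+t\Psi\rangle=s. \tag{5}
$$

**Proposition 3.1** (Exact error). *If $\mathcal K$ is invertible, then for every realization of the noise,*
$$
s\,(\hat f-\bar f)=\langle u,Gd+\Omega\rangle+\eta t\,(P-\hat P_-). \tag{6}
$$

*Proof.* Let $r=\Upsilon-\Psi\hat P-Z\hat f$. Stationarity in (2) gives $\langle Z,r\rangle=0$ and $\langle\Psi,r\rangle=\eta(\hat P-\hat P_-)$. Hence $\langle u,r\rangle=\eta t(\hat P_--\hat P)$. On the other hand, (1) and (5) give
$$
\langle u,r\rangle=\eta t(P-\hat P)+s(\bar f-\hat f)+\langle u,Gd+\Omega\rangle .
$$
Equating the two expressions yields (6). ∎

### 3.2. Performance Bound

**Theorem 3.2** (Corrected performance bound). *Under Assumption 2.1, the estimator (2) satisfies (3) with*
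$$
c_1=\frac{\sqrt{\kappa\bar\mu}\;\bar\sigma(G)}{\min\{\underline\mu+\eta\bar\lambda,\ \|Z\|^2\}},\qquad c_2=\frac{|\langle Z,\Psi\rangle|}{\langle Z,Z\rangle}. \tag{7}
$$

*Proof.* Take expectations in (6). Since $\langle u,u\rangle\le s$, the Cauchy–Schwarz inequality gives
$$
\big|\mathbf E[\hat f-\bar f]\big|\le\frac{\bar\sigma(G)}{\sqrt{\underline\lambda s}}\,\|d\|+\frac{\eta|t|}{s}\,|P-\hat P_-|. \tag{8}
$$

For the second term, (5) and Cauchy–Schwarz give
$$
s\,(\langle\Psi,\Psi\rangle+\eta)=\langle Z,Z\rangle(\langle\Psi,\Psi\rangle+\eta)-\langle Z,\Psi\rangle^2\ge\eta\langle Z,Z\rangle ,
$$
so $\eta|t|/s\le c_2$.

For the first term, let $m$ be the minimum in (7), which is positive because $\mathcal K$ is invertible. Put $\theta=m-\underline\mu$. Then $0\le\theta\le\eta\bar\lambda$ and $\theta\le\|Z\|^2$. Completing the square in $t$,
$$
\begin{aligned}
\bar\mu\,\bar\lambda s&\ge(\|\Psi\|^2+\theta)\big(\|Z-t\Psi\|^2+\theta t^2\big)\\
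&=\big((\|\Psi\|^2+\theta)t-Z^\top\Psi\big)^2+\bar\mu\underline\mu+\theta\|Z\|^2\ \ge\ m\|Z\|^2\ \ge\ m^2 .
\end{aligned}
$$
Thus $1/\sqrt{\underline\lambda s}\le\sqrt{\kappa\bar\mu}/m$. Finally, $\|d\|\le\|\Delta\boldsymbol f\|+\|\Delta\boldsymbol P\|$. ∎

The bound compares with the printed one as follows.

1. **Variation terms.** The factor $\kappa$ improves to $\sqrt\kappa$, and the denominator is capped at $\|Z\|^2$. The first term therefore does not vanish as $\eta\to\infty$.
2. **Prior load estimate.** The second coefficient keeps the weighted inner product.
3. **Ill-conditioning.** For constant voltage, $\underline\mu=0$, and the bound remains finite for every $\eta>0$. This conclusion of [1] is preserved.

Inequality (8) is itself computable and is at least as sharp as Theorem 3.2. The rest of the proof only puts it into the form used in [1].

**Corollary 3.3** (Recovery of the printed bound). *Under Assumption 2.1, inequality (3) holds with the printed coefficients (4) whenever*
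$$
\underline\mu+\eta\bar\lambda\le\|Z\|^2\qquad\text{and}\qquad Z^\top\Psi\ge\tfrac12\|Z\|\,\|\Psi\|. \tag{9}
$$

*Proof.* See Appendix A. ∎

The second condition holds when the voltage stays close enough to a reference $V^*>0$. Indeed, if $\bar\sigma(G)\|V^*v-\mathbf 1\|\le\frac{\sqrt3}{2}\|Z\|$, then $\|V^*\Psi-Z\|\le\|Z\|\sin60^\circ$.

**Remark 3.4** (Random priors and regressors). Identity (6) holds pathwise. If $\hat P_-$ is random and integrable, with any dependence on $\Omega$, Theorem 3.2 therefore holds with $|P-\mathbf E\hat P_-|$ in the last term. If $v$ also depends on the noise, the same estimates bound $|\hat f-\bar f-\langle u,\Omega\rangle/s|$ pathwise, but $\langle u,\Omega\rangle/s$ need not have mean zero.

## 4. Limits of the Performance Bound

### 4.1. Failure for Large Weights

A load step and a fault increment at the last sample of the window produce the same data. This places a floor under $c_1$ for every estimator.

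**Proposition 4.1** (Indistinguishable signals). *Consider (1) under Assumption 2.1, and let $\hat f$ be any function of $(\Upsilon,v,\hat P_-)$ with finite mean. If $0\le c_1<1/(2N)$, then for every $c_2$, $P$ and $\hat P_-$, some admissible signals violate (3). In particular, the printed bound fails for some signals whenever*
$$
\eta>2N\sqrt{\bar\mu}\;\bar\sigma(G)/\underline\lambda . \tag{10}
$$

*Proof.* Start from any window without a load step, and let $R$ be the right-hand side of (3) for that window. For $\tau>0$, consider two modifications:

- (a) the load steps up by $\tau V(k-1)$ at time $k-1$;
- (b) the fault sample at time $k-1$ increases by $\tau$.

Let $e_N$ be the last unit vector. Both modifications add $\tau Ge_N$ to $\Upsilon$, so they give the same $\hat f$. Their values of $\bar f$ differ by $\tau/N$.

In (a), $\|\Delta\boldsymbol P\|=\tau$. In (b), $\Delta\boldsymbol f$ changes by $\tau(e_N-\mathbf 1/N)$, whose norm is at most $\tau$. In each case the right-hand side of (3) is at most $R+c_1\tau$. If (3) held in both cases, the triangle inequality would give
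$$
\tau/N\le2R+2c_1\tau ,
$$
which is false for large $\tau$. The last assertion follows from $c_1^\circ\le\sqrt{\bar\mu}\,\bar\sigma(G)/(\eta\underline\lambda)$. ∎

In the sampled model, an input changed at time $k-1$ does not affect voltages or residuals up to that time. Both modifications thus leave $v$, $\hat P_-$ and the earlier detection decisions unchanged, so the argument needs no freedom to choose them. If $R=0$, every $\tau>0$ gives a violation.

**Remark 4.2** (The two invalid steps). In [1, Appendix B], the correct inequality
$$\mathcal K\succeq(\underline\mu/\bar\lambda)\mathbf I_2+\eta\,\mathrm{diag}(1,0)$$
is used to conclude that the smallest eigenvalue of $\mathcal K$ is at least $\underline\mu/\bar\lambda+\eta$. However, the penalty has rank one, and that eigenvalue never exceeds $\mathcal K_{22}=\langle Z,Z\rangle$. The final step of the same proof bounds $|Z^\top\Sigma^{-1}\Psi|$ by $Z^\top\Psi/\underline\lambda$. Such a comparison holds for quadratic forms but can fail for two different vectors.

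### 4.2. Best Coefficients

Identity (6) also settles every case not covered by (9) or (10). Let $g=G^\top\Sigma^{-1}u/s$.

**Proposition 4.3** (Exact range of validity). *Fix $G,\Sigma,v,\eta$ as in Assumption 2.1. The estimator (2) satisfies (3) for all faults, loads, load steps and priors if and only if*
$$
c_1\ge\max\left\{\Big\|g-\frac{\mathbf 1}{N}\Big\|,\ \max_{1\le j\le N}\frac{|g^\top v^{(j)}|}{\|v^{(j)}\|}\right\}\qquad\text{and}\qquad c_2\ge\frac{\eta|t|}{s}. \tag{11}
$$
*In particular, the printed bound holds for all such signals exactly when $c_1^\circ,c_2^\circ$ satisfy (11).*

*Proof.* See Appendix B. ∎

## 5. Numerical Examples

Proposition 4.1 applies to every $G$, including those produced by the filters of [1]. The two examples here are small instances of (1)–(2), chosen for exact arithmetic. Both have $N=2$, $v=[1\ \ 2]^\top$ and $\boldsymbol f=\mathbf 1$. They show that neither condition in (9) can simply be dropped.

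**Case I: Large weight.** Let $G=\Sigma=\mathbf I_2$, $\eta=25$ and $P=\hat P_-=1$, with a unit load step at the last sample. Then $\Delta\boldsymbol P=[0\ \ 2]^\top$ and $\mathbf E\Upsilon=[2\ \ 5]^\top$. The normal equations give
$$
\begin{bmatrix}30&3\\3&2\end{bmatrix}\mathbf E\begin{bmatrix}\hat P\\\hat f\end{bmatrix}=\begin{bmatrix}37\\7\end{bmatrix},\qquad \mathbf E[\hat f-\bar f]=\frac{33}{17}-1\approx0.94 .
$$
Here $\bar\mu=7$ and $\underline\mu=1/7$, so the printed bound is $2\sqrt7/(25+1/7)\approx0.21$ and is violated. Theorem 3.2 gives $\sqrt7\approx2.65$. Only the first condition in (9) fails.

**Case II: Orthogonal regressors.** Let
$$
G=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad\Sigma^{-1}=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\eta=\tfrac12,\qquad P-\hat P_-=1,
$$
with no load step. Then $Z=[1\ \ 0]^\top$, $\Psi=[0\ \ 1]^\top$, $t=2/5$ and $s=8/5$. By (6), the expected error is $1/8$. The printed bound is $0$, while Theorem 3.2 gives $1/2$. Since $\underline\mu+\eta\bar\lambda=1=\|Z\|^2$, only the second condition in (9) fails.

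## 6. Conclusions

One scalar identity describes the error of the regularized LS estimator of [1]. Under Assumption 2.1, it gives a corrected performance bound in a few lines and identifies exactly when the printed bound is valid. Regularization keeps the bound finite under poor excitation, but no choice of weight removes the effect of load and fault variations within the window. Bounding the additional bias caused by correlation between the voltage and the noise is left for future work.

## Appendix A

*Proof of Corollary 3.3.* Let $c_1,c_2$ be as in (7). The first condition in (9) gives $c_1=c_1^\circ/\sqrt\kappa\le c_1^\circ$.

Write $\Psi=\rho Z+w$, where $\rho=Z^\top\Psi/\|Z\|^2$ and $Z^\top w=0$. The second condition gives $\rho\ge0$ and $\|w\|\le\|\Psi\|\le2\rho\|Z\|$. We use the standard shift of $\Sigma^{-1}$ by the midpoint $\gamma=(1/\underline\lambda+1/\bar\lambda)/2$ of its spectrum:
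$$
|\langle Z,w\rangle|=|Z^\top(\Sigma^{-1}-\gamma\mathbf I)w|\le\frac{\kappa-1}{2\bar\lambda}\|Z\|\,\|w\|\le(\kappa-1)\rho\,\langle Z,Z\rangle .
$$
Therefore $c_2\le\rho+(\kappa-1)\rho=c_2^\circ$, and Theorem 3.2 gives the claim. ∎

## Appendix B

*Proof of Proposition 4.3.* Since $\mathbf 1^\top\Delta\boldsymbol f=0$, identity (6) gives
$$
\mathbf E[\hat f-\bar f]=\Big(g-\frac{\mathbf 1}{N}\Big)^{\!\top}\Delta\boldsymbol f+\Delta P\,g^\top v^{(j)}+\frac{\eta t}{s}(P-\hat P_-).
$$
Bounding the three terms separately shows that (11) is sufficient.

For necessity, let only one of $P-\hat P_-$, $\Delta P$ and $\Delta\boldsymbol f$ be nonzero at a time. A prior error alone gives $c_2\ge\eta|t|/s$. A step at position $j$ alone gives $c_1\ge|g^\top v^{(j)}|/\|v^{(j)}\|$, and in particular $c_1\ge0$. Finally, (5) gives $g^\top\mathbf 1=1$, so $g-\mathbf 1/N$ has mean zero and is an admissible deviation. If it is nonzero, taking it as $\Delta\boldsymbol f$ gives $c_1\ge\|g-\mathbf 1/N\|$. ∎
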